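# The Growth Factor of Norm Constrained Trust Region Methods in Linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust region method decreases the sum of squares at every step, but if the constraint norm is not Euclidean it can move away from the solution. We determine how far it can go when the problem is linear, the design has full column rank $p$, and the subproblems are solved exactly. For every norm, design and sequence of radii, the total length of the steps is at most $2^p-1$ times the initial error, and the error never grows by more than the factor $2^{p-1}$. Both constants are best possible for the $l_1$ and $l_\infty$ norms. Among the $l_q$ norms only $q=2$ avoids exponential growth in the worst case. Consequences are drawn for step counts, for forward stagewise regression, and for the extinction time of the gradient flow of a norm.

AMS(MOS) classifications: 65K05, 65F20, 62J07, 46B20.

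## 1. Introduction

Consider the minimization of

$$F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|_2^2, \tag{1.1}$$

where the design $A$ has $p$ linearly independent columns, and write $\widehat{\mathbf x}$ for the solution. Given a norm $\|\cdot\|$ on $R^p$, a starting point $\mathbf x_0\ne\widehat{\mathbf x}$ and radii $\kappa_i>0$, the trust region iteration is

$$\mathbf x_i=\arg\min\{F(\mathbf x):\ \|\mathbf x-\mathbf x_{i-1}\|\le\kappa_i\},\quad i=1,2,\dots \tag{1.2}$$

It arises in two ways.

- **Step control.** Osborne [10] analyses a trust region algorithm for nonlinear least squares in which the constraint norm is arbitrary. On a linear problem every step passes his acceptance test, and the algorithm reduces to (1.2) with $\kappa_i=\kappa\beta^{i-1}$, where $\beta>1$ is the expansion factor.
- **Variable selection.** In the $l_1$ norm, one step from the origin is the selection method of [10], [11], now known as the lasso. The continuous analogue of taking many small steps is infinitesimal forward stagewise regression [9].

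The convergence theorem in [10] treats all norms alike. We ask what the choice of norm can cost in the most favourable case, when the linear model is exact. Put

$$R=\|\mathbf x_0-\widehat{\mathbf x}\|,\qquad L=\sum_{i\ge1}\|\mathbf x_i-\mathbf x_{i-1}\|,\qquad E=\sup_i\|\mathbf x_i-\widehat{\mathbf x}\|.$$

Every step that does not reach $\widehat{\mathbf x}$ has length $\kappa_i$, so $L$ governs the number of steps. Can $L/R$ be bounded without reference to the conditioning of $A$, and what is the best bound? The answer is

$$L\le(2^p-1)R,\qquad E\le2^{p-1}R. \tag{1.3}$$

These inequalities hold for every norm and all radii. For the $l_1$ and $l_\infty$ norms, both constants are approached by suitable ill conditioned designs. In the Euclidean norm the best constants are $\sqrt p$ and $1$. One consequence is that an $l_1$ or $l_\infty$ iteration with constant radius can take $2^p$ steps when the solution is only two radii away. The Euclidean iteration then takes at most four.

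Section 2 reviews earlier work and joins the iterates by a curve. Section 3 proves (1.3), together with a version for inexact steps. Section 4 shows that the constants are sharp, and section 5 treats the remaining $l_q$ norms. Section 6 converts the results into step counts. A small example is tabulated at the end.

## 2. The trust region iteration on a linear problem

The Euclidean case is well understood. Gruntkowska, Li, Rane and Richtárik [6] study (1.2) for convex objectives. They show that the error decreases, and that a constant radius $\kappa$ gives termination within $\lceil R^2/\kappa^2\rceil$ steps. Richtárik and Li [12] obtain a bound linear in $R/\kappa$ with a constant depending on the dimension. For gradient descent and gradient flow on quadratics, Gupta, Balakrishnan and Ramdas [8] show that the worst ratio of length to initial error has order $\sqrt p$.

For general norms, Gruntkowska and Richtárik [7] give a contraction factor for the objective which depends on the current error. They also show, by a quadratic $l_\infty$ example in the plane, that this error can increase. Richtárik and Qian [13] meet the same difficulty for linearized steps. In particular the paths need not be self-contracted in the constraint norm, so the length estimate of Stepanov and Teplitskaya [14] does not apply in that norm. In the $l_1$ case, the convergence estimates for boosting of Freund, Grigas and Mazumder [5] involve the smallest nonzero eigenvalue of $A^TA$. We know of no earlier bound on $L/R$ for (1.2) that is uniform over designs and norms.

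Move the origin to $\widehat{\mathbf x}$ and define

$$\langle\mathbf x,\mathbf y\rangle=\mathbf x^TA^TA\mathbf y,\qquad |\mathbf x|=\|A\mathbf x\|_2,\qquad \mu(\mathbf x)=\max_{\|\mathbf z\|\le1}\langle\mathbf x,\mathbf z\rangle .$$

Then $F(\mathbf x)=\frac12|\mathbf x|^2$ up to an additive constant, and $\mu$ is the dual norm of the gradient. Orthogonality refers to $\langle\cdot,\cdot\rangle$ unless stated otherwise. Four observations will be needed.

(i) *The homotopy.* For $r\ge0$ let $H_r\mathbf x$ be the unique minimizer of $F$ on the ball with centre $\mathbf x$ and radius $r$, and let $m(r)=\frac12|H_r\mathbf x|^2$. The point $H_r\mathbf x$ is zero exactly when $r\ge\|\mathbf x\|$. Optimality gives $\langle H_r\mathbf x,H_r\mathbf x-\mathbf x\rangle=-r\mu(H_r\mathbf x)$. Hence, for all $r,r'\ge0$,

$$m(r')-m(r)\ge\langle H_r\mathbf x,H_{r'}\mathbf x-H_r\mathbf x\rangle\ge-(r'-r)\,\mu(H_r\mathbf x).$$

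Thus $m$ is convex and Lipschitz, and

$$m'(r)=-\mu(H_r\mathbf x)\quad\text{for almost all } r. \tag{2.1}$$

(ii) *Inexact steps.* Let $0<\gamma\le1$. Call a step from $\mathbf x$ to $\mathbf x'$ *$\gamma$-efficient* if

$$F(\mathbf y)\le F(\mathbf x')\ \Rightarrow\ \|\mathbf y-\mathbf x\|\ge\gamma\|\mathbf x'-\mathbf x\|.$$

A nonzero step of this kind decreases $F$. The steps of (1.2) are $1$-efficient because the subproblem has a unique solution.

A steepest descent step which does not pass the line minimum is $\frac12$-efficient. Indeed, let $\mathbf x'=\mathbf x-\kappa\mathbf u$, where $\|\mathbf u\|=1$, $\langle\mathbf x,\mathbf u\rangle=\mu(\mathbf x)$ and $0<\kappa\le\mu(\mathbf x)/|\mathbf u|^2$. Then $F(\mathbf x)-F(\mathbf x')\ge\frac12\kappa\mu(\mathbf x)$, while $F(\mathbf x)-F(\mathbf y)\le\mu(\mathbf x)\|\mathbf y-\mathbf x\|$ for every $\mathbf y$.

(iii) *Interpolation.* A *$\gamma$-curve* is a map $t\mapsto\mathbf x(t)$, defined on an interval with left endpoint $R$, for which the square of $s(t)=|\mathbf x(t)|$ is locally absolutely continuous and

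$$\|\mathbf x(t)\|\le t\ \text{ for all }t,\qquad \frac{d}{dt}\,\frac{s(t)^2}{2}\le-\gamma\,\mu(\mathbf x(t))\ \text{ for almost all }t. \tag{2.2}$$

The map itself need not be continuous. The function $s$ decreases strictly until it vanishes.

Any sequence of nonzero $\gamma$-efficient steps lies on a $\gamma$-curve. To see this, put $t_i=R+\sum_{j\le i}\|\mathbf x_j-\mathbf x_{j-1}\|$, and let $r_i$ be the least radius with $|H_{r_i}\mathbf x_{i-1}|=|\mathbf x_i|$. Then $\gamma_i=r_i/(t_i-t_{i-1})$ lies in $[\gamma,1]$. Define $\mathbf x(t_i)=\mathbf x_i$ and

$$\mathbf x(t)=H_{\gamma_i(t-t_{i-1})}\mathbf x_{i-1},\qquad t_{i-1}\le t<t_i .$$

The choice of $r_i$ makes $s$ continuous, and (2.2) follows from the triangle inequality and (2.1). This device is a form of De Giorgi's variational interpolation [1].

For the exact iteration $\gamma_i=1$. In that case we continue the curve by zero after termination, and call the times $R+\kappa_1+\dots+\kappa_i$, $i\ge0$, its *nodes*. If $\tau$ is a node then

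$$\|\mathbf x(t)-\mathbf x(\tau)\|\le t-\tau,\qquad t\ge\tau. \tag{2.3}$$

(iv) *The continuous case.* The *steepest descent curve* is the solution of $\mathbf x'\in-\partial\mu(\mathbf x)$, $\mathbf x(R)=\mathbf x_0$, where

$$\partial\mu(\mathbf x)=\{\mathbf u:\ \|\mathbf u\|\le1,\ \langle\mathbf x,\mathbf u\rangle=\mu(\mathbf x)\}.$$

It exists and is unique, being the gradient flow of a convex function [3]. It is a $1$-curve, and it has unit speed in $\|\cdot\|$ until it reaches zero. Since (2.3) holds for every $\tau$, every time counts as a node. For this curve $L$ denotes the arc length and $E$ the largest error. In the $l_1$ norm it is the infinitesimal forward stagewise path, and in the $l_\infty$ norm it is the sign gradient flow.

The basic estimate says that a curve which stays close to a subspace must make steady progress.

**Lemma 1** *Let $V$ be a subspace on which $\|\mathbf z\|\le\Lambda|\mathbf z|$, and let $P$ be the orthogonal projection onto $V$. Then*

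$$|P\mathbf x|\le\Lambda\mu(\mathbf x)\quad\text{for all }\mathbf x. \tag{2.4}$$

*If a $\gamma$-curve satisfies $|\mathbf x(t)-P\mathbf x(t)|\le d$ on $[\tau,T]$, then $\psi=\sqrt{(s^2-d^2)_+}$ satisfies*

$$\psi(t)\le\left(\psi(\tau)-\gamma(t-\tau)/\Lambda\right)_+,\qquad\tau\le t\le T. \tag{2.5}$$

**Proof.** We have $|P\mathbf x|^2=\langle\mathbf x,P\mathbf x\rangle\le\mu(\mathbf x)\|P\mathbf x\|\le\Lambda\mu(\mathbf x)|P\mathbf x|$, which gives (2.4). On the curve, $\psi\le|P\mathbf x|$ by Pythagoras' theorem. If $\psi(t)>0$ then $\psi$ is bounded away from zero on $[\tau,t]$, and so is absolutely continuous there. On this interval $\psi\psi'=(s^2/2)'\le-\gamma\psi/\Lambda$ almost everywhere. Divide by $\psi$ and integrate. ■

## 3. The growth bound

The idea is that a curve which survives long enough supplies more than $p$ orthogonal directions. Each new direction comes from the point of the remaining curve that is farthest from the span of the earlier ones. This selection rule is familiar from column pivoting and from the reduced basis method [2].

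**Lemma 2** *If a $\gamma$-curve in $R^p$ first vanishes at time $T>R$, then $T\le(1+1/\gamma)^pR$.*

**Proof.** Put $B_k=(1+1/\gamma)^{k-1}R$ and suppose that $T>B_{p+1}$. For $k=1,\dots,p+1$ we construct a subspace $V$ of dimension $k$, a number $\Lambda$ and a time $\tau\ge R$ such that

$$\|\mathbf z\|\le\Lambda|\mathbf z|\ \text{ on }V,\qquad \tau\le B_k,\qquad\Lambda s(\tau)\le B_k. \tag{3.1}$$

The case $k=p+1$ is a contradiction. For $k=1$ take $\tau=R$, let $V$ be spanned by $\mathbf x(R)$, and put $\Lambda=\|\mathbf x(R)\|/s(R)$.

Assume (3.1) for some $k\le p$, and let $P$ be the orthogonal projection onto $V$. The closure of $\{(t,\mathbf x(t)):\tau\le t\le T\}$ is compact, and each of its points $(t,\mathbf x)$ satisfies $\|\mathbf x\|\le t$ and $|\mathbf x|=s(t)$. Choose $(t^*,\mathbf x^*)$ in this set to maximize $|\mathbf x-P\mathbf x|$, and put

$$\mathbf y=\mathbf x^*-P\mathbf x^*,\qquad d=|\mathbf y|.$$

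Since $s(t^*)\ge d$ and $s$ decreases strictly to zero, there is a unique $\tau'\in[t^*,T]$ with $s(\tau')=d$. Define $\psi$ as in Lemma 1 and let $a=\Lambda\psi(\tau)$. Then

$$a^2+(\Lambda d)^2=\Lambda^2s(\tau)^2\le B_k^2. \tag{3.2}$$

By (2.5) and continuity,

$$t+\Lambda\psi(t)/\gamma\le B_k+a/\gamma,\qquad\tau\le t\le\tau'. \tag{3.3}$$

Taking $t=\tau'$ gives $\tau'\le B_{k+1}<T$. Hence $d>0$, and $V'=V+\operatorname{span}\{\mathbf y\}$ has dimension $k+1$.

At the maximizing point, $|P\mathbf x^*|^2=s(t^*)^2-d^2=\psi(t^*)^2$. Taking $t=t^*$ in (3.3) and using $\gamma\le1$ therefore gives

$$\|\mathbf y\|\le\|\mathbf x^*\|+\|P\mathbf x^*\|\le t^*+\Lambda\psi(t^*)\le B_k+a/\gamma .$$

Because $\mathbf y$ is orthogonal to $V$, the Cauchy inequality shows that $\|\mathbf z\|\le\Lambda'|\mathbf z|$ on $V'$, where $\Lambda'=(\Lambda^2+\|\mathbf y\|^2/d^2)^{1/2}$. The triangle inequality in the plane and (3.2) now give

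$$\Lambda's(\tau')=\Lambda'd\le\sqrt{(\Lambda d)^2+(B_k+a/\gamma)^2}\le B_k+\frac1\gamma\sqrt{(\Lambda d)^2+a^2}\le B_{k+1}.$$

Thus $V',\Lambda',\tau'$ satisfy (3.1) with $k+1$ in place of $k$. ■

**Theorem 3** *Let $A$ have full column rank $p$ and let $\|\cdot\|$ be any norm. Every sequence of $\gamma$-efficient steps for (1.1) satisfies*

$$L\le\left((1+1/\gamma)^p-1\right)R,\qquad E\le(1+1/\gamma)^{p-1}R. \tag{3.4}$$

*In particular, (1.3) holds for the iteration (1.2) with any radii. It also holds for the steepest descent curve.*

**Proof.** Take the $\gamma$-curve given by (iii) or (iv), and fix $t$ with $\mathbf x(t)\ne0$. Replace the curve at times $t'>t$ by $H_{\gamma(t'-t)}\mathbf x(t)$. By (i) the result is a $\gamma$-curve which first vanishes at $t+\|\mathbf x(t)\|/\gamma$. Lemma 2 gives

$$t+\|\mathbf x(t)\|/\gamma\le(1+1/\gamma)^pR. \tag{3.5}$$

This holds for every $t\in[R,R+L)$, which proves the first bound. The second follows because $\|\mathbf x(t)\|\le t$. ■

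**Remark 4** By (ii), steepest descent with exact line search has $L\le(3^p-1)R$ in any norm. This includes greedy coordinate descent.

For $\gamma<1$ the bound on $E$ in (3.4) is sharp within the class of $\gamma$-efficient sequences. Use the $l_\infty$ norm, $A=\operatorname{diag}(\varepsilon,\dots,\varepsilon^p)$, $\mathbf b=0$ and $\mathbf x_k=\lambda^k(\mathbf e_{k+1}+\dots+\mathbf e_p)$ for $k<p$, where $2\le\lambda<1+1/\gamma$. Step $k$ has length $(\lambda-1)\lambda^{k-1}$. Any $\mathbf y$ with $F(\mathbf y)\le F(\mathbf x_k)$ has $k$'th component $O(\varepsilon)$, so its distance from $\mathbf x_{k-1}$ is at least $\lambda^{k-1}-O(\varepsilon)$. The steps are therefore $\gamma$-efficient for small $\varepsilon$, and $E/R=\lambda^{p-1}$.

The constant $2^{p-1}$ for exact steps is also Wilkinson's growth factor for elimination with partial pivoting [15]. The examples of the next section show a similar doubling at each stage.

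## 4. Sharpness for $l_1$ and $l_\infty$ constraints

Call $\mathbf z_0,\dots,\mathbf z_p=0$ a *chain* in $R^p$ if, for $k=1,\dots,p$, the point $\mathbf z_k$ differs from $\mathbf z_{k-1}$ and is the unique point of $W_k=\operatorname{span}\{\mathbf z_k,\dots,\mathbf z_p\}$ nearest to $\mathbf z_{k-1}$ in the norm $\|\cdot\|$. Put

$$\ell_k=\|\mathbf z_{k-1}-\mathbf z_k\|,\qquad\mathbf u_k=(\mathbf z_{k-1}-\mathbf z_k)/\ell_k .$$

As $\mathbf z_{k-1}\notin W_k$, the $\mathbf u_k$ form a basis. Write $\mathbf x=\sum_ky_k(\mathbf x)\mathbf u_k$. Then $W_k$ is given by $y_1=\dots=y_k=0$, and $\mathbf z_k=\sum_{j>k}\ell_j\mathbf u_j$. Associate with the chain the problem

$$A_\varepsilon\mathbf x=\left(\varepsilon y_1(\mathbf x),\ \varepsilon^2y_2(\mathbf x),\ \dots,\ \varepsilon^py_p(\mathbf x)\right)^T,\qquad\mathbf b=0,\qquad\mathbf x_0=\mathbf z_0. \tag{4.1}$$

Widely separated scales are also used for the Euclidean lower bound in [8]. Here they force the iteration to follow the chain.

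**Lemma 5** *For each $\varepsilon$ in a sequence tending to zero, let $\mathbf x(t)$ be either the steepest descent curve for (4.1) or the curve of an exact iteration, whose radii may depend on $\varepsilon$. Suppose there are nodes $\tau_0=R,\tau_1,\dots,\tau_{p-1}$ with $\tau_k-\tau_{k-1}\to\ell_k$. Then $\mathbf x(\tau_k)\to\mathbf z_k$ for $k<p$. If the curve is continued until it reaches the solution, then $\liminf L\ge\ell_1+\dots+\ell_p$.*

**Proof.** We show by induction on $k$ that $\mathbf x(\tau_k)\to\mathbf z_k$, and that there are times $\sigma_k=\tau_k+o(1)$ with

$$s(\sigma_k)\le\varepsilon^{k+1}(\ell_{k+1}+o(1)). \tag{4.2}$$

For $k=0$ take $\sigma_0=R$. Now let $1\le k<p$ and assume the assertion for $k-1$.

The $\mathbf u_j$ are orthogonal, with $|\mathbf u_j|=\varepsilon^j$. All times considered lie in a fixed bounded interval, on which $\|\mathbf x(t)\|\le t$ bounds the coordinates $y_j$. Hence Lemma 1 applies to $V=\operatorname{span}\{\mathbf u_1,\dots,\mathbf u_k\}$ with

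$$\Lambda=\Big(\sum_{j\le k}\varepsilon^{-2j}\Big)^{1/2}=\varepsilon^{-k}(1+o(1)),\qquad d=C\varepsilon^{k+1},$$

where $C$ does not depend on $\varepsilon$. By the inductive hypothesis $\Lambda s(\sigma_{k-1})\le\ell_k+o(1)$, so

$$\sigma=\max\{\tau_k,\ \sigma_{k-1}+\Lambda s(\sigma_{k-1})\}=\tau_k+o(1).$$

From (2.5), $\psi(\sigma)=0$ and $\psi(\tau_k)\le(\sigma-\tau_k)/\Lambda=o(\varepsilon^k)$. Thus $s(\tau_k)=o(\varepsilon^k)$, and $y_j(\mathbf x(\tau_k))\to0$ for $j\le k$. Every limit point of $\mathbf x(\tau_k)$ therefore lies in $W_k$. By (2.3) it is within distance $\ell_k$ of $\mathbf z_{k-1}$. Uniqueness of the nearest point gives $\mathbf x(\tau_k)\to\mathbf z_k$.

Since $s(\sigma)\le d$, (2.2) provides a time $\sigma_k\in[\sigma,\sigma+\sqrt\varepsilon]$ at which $\mu\le d^2/(2\sqrt\varepsilon)$. By (2.4), $|P\mathbf x(\sigma_k)|=O(\varepsilon^{k+3/2})$. By (2.3), $\mathbf x(\sigma_k)\to\mathbf z_k$, so that $|\mathbf x(\sigma_k)-P\mathbf x(\sigma_k)|=\varepsilon^{k+1}(\ell_{k+1}+o(1))$. This proves (4.2).

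Finally, $\mathbf x(\tau_{p-1})\ne0$ for small $\varepsilon$. Hence $L\ge\tau_{p-1}-R+\|\mathbf x(\tau_{p-1})\|$, and the right hand side tends to $\sum\ell_k$. ■

Now take any numbers

$$R=T_0<T_1<\dots<T_{p-1},\qquad T_k<2T_{k-1}. \tag{4.3}$$

Each of the next two examples gives a chain with $\|\mathbf z_k\|=T_k$ and $\ell_k=T_k-T_{k-1}$ for $k<p$. Its total length is $2T_{p-1}-R$.

**Example 6** In the $l_1$ norm, put $\mathbf z_0=R\mathbf e_p$ and $\mathbf z_k=\mathbf z_{k-1}+\ell_k\mathbf e_k$ for $1\le k<p$. Let $\theta_k=\ell_k/T_{k-1}<1$. The points $\mathbf z_j$, $j\ge k$, lie in the hyperplane

$$x_k=\theta_k(x_p+x_1+\dots+x_{k-1}).$$

If $\mathbf z_{k-1}+\mathbf h$ lies in this hyperplane, then $h_k-\theta_k(h_p+h_1+\dots+h_{k-1})=\ell_k$. Hence $\|\mathbf h\|_1\ge\ell_k$, with equality only for $\mathbf h=\ell_k\mathbf e_k$.

**Example 7** In the $l_\infty$ norm, put $\theta_k=2T_{k-1}/T_k-1\in(0,1)$, and let $m_j(\mathbf x)$ be the mean of $x_{j+1},\dots,x_p$. For $k<p$ define

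$$M_k=\{\mathbf x:\ x_j=\theta_jm_j(\mathbf x),\ j=1,\dots,k\}.$$

A vector in $M_k$ is determined by its last $p-k$ components, and its norm is attained among them. Let $\mathbf z_k\in M_k$ have all these components equal to $T_k$. Then $W_k\subseteq M_k$.

The vector $\mathbf z_k-\mathbf z_{k-1}$ lies in $M_{k-1}$. Its $k$'th component is $-\ell_k$ and its later components are $\ell_k$, so its norm is $\ell_k$. If $\mathbf z_{k-1}+\mathbf h\in M_k$, then

$$\theta_km_k(\mathbf h)-h_k=(1-\theta_k)T_{k-1}=(1+\theta_k)\ell_k .$$

Hence $\|\mathbf h\|_\infty\ge\ell_k$. Equality forces $h_k=-\ell_k$ and $h_j=\ell_k$ for $j>k$, and then $\mathbf z_{k-1}+\mathbf h=\mathbf z_k$.

**Theorem 8** *Let the norm be $l_1$ or $l_\infty$, and let $\eta>0$. There are a nonsingular $p\times p$ design, a starting point and a number $\bar\kappa>0$ such that*

$$L\ge(2^p-1-\eta)R,\qquad E\ge(2^{p-1}-\eta)R$$

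*for every iteration (1.2) with $\kappa_i\le\bar\kappa$ and $\sum\kappa_i=\infty$, and also for the steepest descent curve.*

**Proof.** Choose (4.3) with $T_{p-1}>(2^{p-1}-\eta/2)R$, take the chain of Example 6 or 7, and put $\bar\kappa=\varepsilon$ in problem (4.1). Every permitted curve reaches the solution, by Theorem 3, and has a node within $\varepsilon$ of each $T_k$. If the assertion failed for arbitrarily small $\varepsilon$, the failing curves would contradict Lemma 5. ■

**Remark 9** These designs are ill conditioned. Some ill conditioning is unavoidable, because the iterates stay in the initial level set of $F$. However, centring the columns and scaling them to unit length does not remove the exponential growth.

Multiply the design of Theorem 8 by a scalar so that its columns have Euclidean length less than one. Choose a positive diagonal $D$ so that

$$\widetilde A=\begin{bmatrix}A&-A\\ D&D\end{bmatrix}$$

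has columns of unit length, and start from $(\mathbf x_0,-\mathbf x_0)$ with zero right hand side. The objective, the norm and the starting point are invariant under $(\mathbf u,\mathbf v)\mapsto(-\mathbf v,-\mathbf u)$. By uniqueness the path has the form $(\mathbf x,-\mathbf x)$, and $\mathbf x$ follows the original path, with the radii halved in the $l_1$ case. The columns can be centred by mapping $R^{2p}$ isometrically onto the vectors in $R^{2p+1}$ with zero sum.

Translate the starting point to the origin. This gives a regression with $2p$ standardised variables in which the forward stagewise coefficients reach $l_1$ norm at least $(2^{p-1}-1-\eta)\|\widehat{\mathbf x}\|_1$. On the lasso path the $l_1$ norm never exceeds $\|\widehat{\mathbf x}\|_1$.

**Remark 10** Let $J$ be a norm on Euclidean $R^p$, with dual norm $J^*$. Let $T_{\rm ex}$ be the time at which the solution of $\mathbf u'\in-\partial J(\mathbf u)$, $\mathbf u(0)=\mathbf f$, reaches zero. Bungert, Burger, Chambolle and Novaga [4] prove that $T_{\rm ex}\ge J^*(\mathbf f)$, and give an upper bound involving a Poincaré constant of $J$. Theorem 3, with $A=I$ and $\|\cdot\|=J^*$, gives

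$$T_{\rm ex}\le(2^p-1)J^*(\mathbf f).$$

The substitution $\mathbf u=A\mathbf x$ in Theorem 8 shows that no smaller constant is valid for all $J$.

## 5. Other $l_q$ constraints

Let $g_p(q)$ be the supremum of $L/R$ for (1.2) in the $l_q$ norm, taken over all problems of full column rank $p$, all starting points and all radii. We have shown that $g_p(1)=g_p(\infty)=2^p-1$. The Euclidean statement below is the trust region counterpart of the result in [8], and is included for comparison.

**Theorem 11** *We have $g_p(2)=\sqrt p$. For each $q\in(1,\infty)$ other than $2$ there is $\lambda_q>1$ such that $g_p(q)\ge\lambda_q^{p-1}$ for all $p$.*

**Proof.** By Lemma 5, any chain gives $g_p(q)\ge\sum\ell_k/\|\mathbf z_0\|\ge\|\mathbf z_{p-1}\|/\|\mathbf z_0\|$.

For $q=2$, the chain $\mathbf z_k=\mathbf e_{k+1}+\dots+\mathbf e_p$ gives $g_p(2)\ge\sqrt p$. Conversely, each step has the form $\mathbf x_i=\nu(A^TA+\nu I)^{-1}\mathbf x_{i-1}$ with $\nu\ge0$. In a Euclidean orthonormal eigenbasis of $A^TA$, every coordinate therefore moves monotonically towards zero. So $L$ is at most the sum of the moduli of the initial coordinates, which is at most $\sqrt pR$.

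For other $q$, let $\phi(x)=\operatorname{sgn}(x)|x|^{q-1}$ act componentwise. By strict convexity, $\mathbf z_k$ is the unique point of $W_k$ nearest to $\mathbf z_{k-1}$ provided that

$$\phi(\mathbf z_{k-1}-\mathbf z_k)^T\mathbf z_j=0,\qquad j\ge k. \tag{5.1}$$

*The case $q<2$.* Take $0<\alpha<1$ and $\delta=(\alpha(1-\alpha)^{q-1})^{1/q}$, and put

$$\mathbf z_0=\mathbf e_1,\qquad\mathbf z_k=\alpha\mathbf z_{k-1}+\delta\|\mathbf z_{k-1}\|\mathbf e_{k+1},\quad 1\le k<p.$$

The choice of $\delta$ gives (5.1) for $j=k$. The first $k+1$ components of each later $\mathbf z_j$ are proportional to those of $\mathbf z_k$, so (5.1) holds for $j>k$ as well. Each stage multiplies $\|\mathbf z_k\|^q$ by $\alpha^q+\alpha(1-\alpha)^{q-1}$. This exceeds one for $\alpha$ near $1$, because $q-1<1$.

*The case $q>2$.* Take $\frac12<\theta<1$ and let $S_k=[0,\theta^k]$. Consider the functions on $[0,1]$ that are constant on $S_{p-1}$ and on each $S_{k-1}\setminus S_k$, $1\le k<p$. With the $L_q$ norm they form an isometric copy of $R^p$ with the $l_q$ norm, and the pairing in (5.1) becomes an integral. Let $w_k$ equal $\theta$ on $S_{k-1}\setminus S_k$, equal $\theta-1$ on $S_k$, and vanish elsewhere. Then $\int w_k=0$. Put

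$$c=\frac{\int\phi(w_k)}{\int|w_k|^q}=\frac{\theta^{q-2}-(1-\theta)^{q-2}}{\theta^{q-1}+(1-\theta)^{q-1}}>0,\qquad\lambda=1+c(1-\theta),$$

and define $z_0=1$ and $z_k=z_{k-1}-c\lambda^{k-1}w_k$ for $1\le k<p$.

By induction $z_k=\lambda^k$ on $S_k$, and the choice of $c$ gives $\int\phi(w_k)z_k=0$. For $j>k$ the function $w_k$ is constant on the support of $w_j$, so $\int\phi(w_k)w_j=0$. This proves (5.1). Also $\|z_0\|=1$ and $\|z_k\|\ge(\lambda\theta^{1/q})^k$. As $\theta\to1$ we have $c\to1$, and hence

$$\lambda\theta^{1/q}=1+(1-1/q)(1-\theta)+o(1-\theta).$$

This exceeds one for $\theta$ near $1$. ■

## 6. The choice of expansion factor

Let $N$ be the first index with $\mathbf x_N=\widehat{\mathbf x}$. In this section $t_i=R+\kappa_1+\dots+\kappa_i$, and the radii have divergent sum.

**Lemma 12** *For any norm and any design of full column rank $p$, we have $t_{N-1}<2^pR$. Conversely, let $R$ and the radii be given, and suppose that indices $0=i_0<i_1<\dots<i_p$ satisfy $t_{i_k}<2t_{i_{k-1}}$. Then in each of the $l_1$ and $l_\infty$ norms there is such a problem, with initial error $R$, for which $N>i_p$.*

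**Proof.** The first statement follows from (3.5). For the second, use Example 6 or 7 with $T_k=t_{i_k}$. By Lemma 5,

$$\|\mathbf x_{i_{p-1}}\|\to t_{i_{p-1}}>t_{i_p}-t_{i_{p-1}} .$$

For small $\varepsilon$, the remaining steps up to index $i_p$ are therefore too short to reach the solution. ■

**Theorem 13** *Let $\kappa_i=\kappa\beta^{i-1}$ and $\omega=R/\kappa\ge1$, and consider designs of full column rank $p$. The upper bounds below hold for every norm and every problem. Each lower bound holds for some problem in each of the $l_1$ and $l_\infty$ norms.*

*(a) If $\beta=1$ then $N\le\lceil(2^p-1)\omega\rceil$. For integer $\omega\ge2$ it can happen that $N\ge(2^p-1)(\omega-1)+1$.*

*(b) If $1<\beta\le2$ and $(\beta-1)\omega>1$ then*

$$N<1+p\log_\beta2+\log_\beta((\beta-1)\omega),$$

*and it can happen that $N>p\lfloor\log_\beta2\rfloor$.*

*(c) If $\beta=2$ and $\omega=2^j$ with $j$ a positive integer, then $N\le p+j$, and equality can occur.*

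*(d) If $\beta>2$ then $N<2+\log_\beta\left((\beta-1)\omega/(\beta-2)\right)$.*

**Proof.** (a) Here $t_i=\kappa(\omega+i)$, and the upper bound follows from Lemma 12. For the lower bound take $i_k=(2^k-1)(\omega-1)$. Then $t_{i_k}=\kappa(1+2^k(\omega-1))<2t_{i_{k-1}}$.

(b) Here $t_i=a+\kappa\beta^i/(\beta-1)$, where $a=R-\kappa/(\beta-1)>0$. Lemma 12 gives $\beta^{N-1}<2^p(\beta-1)\omega$. With $m=\lfloor\log_\beta2\rfloor$ we have $t_{i+m}<2t_i$, so we may take $i_k=mk$.

(c) The upper bound is a case of (b). Since $t_j<2R$ and $t_{i+1}<2t_i$, we may take $i_k=j+k-1$ for $k\ge1$.

(d) The case $N=1$ is clear. If $1\le i<N$, then

$$\kappa_i<\|\mathbf x_{i-1}-\widehat{\mathbf x}\|\le t_{i-1}<R+\kappa_i/(\beta-1).$$

Put $i=N-1$ and rearrange. ■

In the Euclidean norm the error does not increase, so every $\beta>1$ gives $N\le1+\lceil\log_\beta\omega\rceil$. In the $l_1$ and $l_\infty$ norms, a bound depending only on $\beta$ and $\omega$ exists for all $\omega$ if and only if $\beta>2$. The customary rule of doubling the radius is the borderline case.

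## 7. A numerical example

The effect is already visible with three variables and small integer data. Take the $l_\infty$ norm, the constant radius $\kappa=1$, and

$$A=\begin{bmatrix}100&-10&0\\0&10&-1\\0&0&1\end{bmatrix},\qquad\mathbf b=0,\qquad\mathbf x_0=\begin{bmatrix}2\\2\\2\end{bmatrix}.$$

The entries of Table 1 are exact and can be checked by hand. Write $\mathbf h=\mathbf x_i-\mathbf x_{i-1}$ and $\mathbf g=A^TA\mathbf x_i$. The step is optimal exactly when $\|\mathbf h\|_\infty\le1$ and $h_j=-\operatorname{sgn}(g_j)$ whenever $g_j\ne0$.

| $i$ | $\mathbf x_i^T$ | $\mathbf g^T$ | error |
|---|---|---|---|
| 0 | (2, 2, 2) | (18000, −1620, −16) | 2 |
| 1 | (1, 3, 3) | (7000, −430, −24) | 3 |
| 2 | (0.2, 2, 4) | (0, 160, −12) | 4 |
| 3 | (0.1, 1, 5) | (0, 50, 0) | 5 |
| 4 | (0.04, 0.4, 4) | (0, 0, 4) | 4 |
| 5 | (0.03, 0.3, 3) | (0, 0, 3) | 3 |
| 6 | (0.02, 0.2, 2) | (0, 0, 2) | 2 |
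| 7 | (0.01, 0.1, 1) | (0, 0, 1) | 1 |
| 8 | (0, 0, 0) | (0, 0, 0) | 0 |

TABLE 1. Iterates for the $l_\infty$ constraint

The solution is two radii from the start, and the iteration takes $2^3$ steps. While the dominant residual is being removed, the later variables move outwards by the full radius because doing so slightly reduces the sum of squares. The subsequent steps must undo this motion.
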